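\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Last}{\mathcal{L}}

\title{All but the Last Pull: A Short Analysis of Greedy\\ in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Greedy algorithm never explores on purpose, yet its regret is small when
many arms are nearly optimal. Jedor, Lou\"edec and Perchet (2021) quantified
this with a generic worst-case bound, proved by counting the pulls of each
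suboptimal arm.

We give a short, self-contained proof of their theorem that does not count
pulls. It rests on one observation: once the last pull of an arm is set aside,
its remaining rewards have a high average, because otherwise that last pull
would not have happened. The rest is the Cauchy--Schwarz inequality and
Markov's inequality. The constants improve, and independence of the rewards is
no longer needed.

As a separate consequence of the same observation, Greedy on a suitable subset
of arms is minimax optimal, up to logarithmic factors, in the continuous-armed
and many-armed models.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, an agent repeatedly chooses one of $K$ arms
and sees a noisy reward from that arm alone \citep{lattimore2020}. The \Greedy{}
algorithm tries each arm once and then always takes the best empirical mean. One
unlucky reward can make it abandon the best arm for good, so its regret may be
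linear in the horizon $T$.

When many arms are nearly optimal, it is unlikely that all of them are unlucky.
\citet{bayati2020} made this precise in a Bayesian model. The main theorem of
\citet{jedor2021} is the following worst-case version: for every
$\varepsilon>0$, the regret of \Greedy{} satisfies
\begin{equation}\label{eq:original}
R_T\le T\exp\Big(-N_\varepsilon\frac{\varepsilon^2}{2}\Big)+3\varepsilon T
+\frac{6K}{\varepsilon}+\sum_{k=1}^K\Delta_k ,
\end{equation}
where $N_\varepsilon$ counts the $\varepsilon$-optimal arms and the $\Delta_k$
are the suboptimality gaps. Both papers ask how long a bad arm can look good.
The next example suggests that this question can be avoided.

\begin{example}
Suppose that, at all times, some arm has empirical mean at least $0.7$. Take any
arm, and say that \Greedy{} pulls it $n\ge2$ times in total. It was the
empirical leader just before its $n$-th pull, so its first $n-1$ rewards add up
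to at least $0.7(n-1)$. This is true whatever its actual mean and however large
$n$ is. A bad arm that looked good for a long time also paid well during that
time.
\end{example}

\paragraph{Our results}
We turn this example into a proof of \eqref{eq:original} for all $K$, $T$ and
$\varepsilon$, with the constant $6$ lowered to $1/4$ and with martingale noise
allowed (Theorem~\ref{thm:main}). The whole proof is
Appendix~\ref{app:main}, and it can be read directly after
Section~\ref{sec:prelim}.

The remaining results are not needed for that proof. They show what else the
observation gives when arms are independent: a sharper generic bound
(Theorem~\ref{thm:sharp}), and a smaller exponent of $T$ in each of the three
models analyzed by \citet{jedor2021}.

\paragraph{Detailed comparison with prior work on \Greedy{}}
The only earlier proof of \eqref{eq:original} that we know is the original one,
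which adapts that of \citet{bayati2020}. It has five steps.
\begin{enumerate}
\item Import a boundary-crossing lemma for one arm, which Bayati et al.\ derive
from Lundberg's inequality.
\item Use independence across arms to combine these bounds into a good event,
and to condition on it.
\item Split the arms according to whether their gap exceeds $3\varepsilon$.
\item For each arm with a large gap, apply a Chernoff bound at every sample size
and sum the series.
\item Convert the resulting gap-dependent bounds into a gap-free one.
\end{enumerate}
We keep the threshold $\mu^\star-2\varepsilon$ of that proof. Steps 3--5 are
replaced by a deterministic inequality, so we never estimate the probability
that an arm is overrated. Steps 1--2 are replaced by one application of Markov's
inequality to all near-optimal arms together.

Among later analyses, \citet{li2023} describe \Greedy{} through the minimum of a
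running average and through boundary-crossing times, in order to study the
selection of the best Gaussian arm. \citet{zhou2026} use such minima to obtain
two-sided regret estimates for Bernoulli arms, and \citet{overman2026} extend
the Bayesian Bernoulli analysis to softmax policies. These results concern
particular reward families, whereas \eqref{eq:original} covers all subgaussian
noise.

Our probabilistic tools are classical. Stopping a centered sum and handling its
last increment separately is standard in sequential analysis
\citep{wald1944,lorden1970}. The exponential supermartingale goes back to
\citet{ville1939} and \citet{wald1944}, and it also underlies Lundberg's
inequality. Accounting for rewards through the lowest value reached by an index
is in the spirit of the proof of the Gittins index theorem by
\citet{weber1992}. For Theorem~\ref{thm:sharp} we use the running minima
mentioned above, together with the shift argument by which \citet{garsia1965}
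proved the maximal ergodic theorem. Our contribution is the last-pull
decomposition of the regret of \Greedy{} and the bounds drawn from it.

\paragraph{Related work on bandit models}
Algorithms that explore attain the minimax rates, up to logarithmic factors, in
continuous-armed bandits \citep{kleinberg2005,hadiji2019} and in many-armed
bandits with several best arms \citep{zhu2020,ji2026}. The infinite-armed model
below is that of \citet{wang2009}. In all three models, the guarantees of
\citet{jedor2021} for \Greedy{} exceed the known lower bounds by a power of $T$.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$. The arms have means $\mu_1,\dots,\mu_K\in[0,1]$. Let
$\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$. Arm $k$ is
$\varepsilon$-optimal when $\Delta_k\le\varepsilon$, and $N_\varepsilon$ is the
number of such arms. In round $t$ the agent pulls $A_t$ and receives
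$X_t=\mu_{A_t}+\eta_t$. Its regret is
\[
R_T=\E\sum_{t=1}^T\Delta_{A_t}=\E\sum_{t=1}^T(\mu^\star-X_t).
\]
Let $\F_t$ be generated by the first $t$ rounds and by the agent's internal
randomness, so that $A_t$ is $\F_{t-1}$-measurable. We assume that
\begin{equation}\label{eq:noise}
\E\big[e^{\lambda\eta_t}\mid\F_{t-1}\big]\le e^{\lambda^2/2}
\qquad\text{for all }\lambda\in\mathbb{R}.
\end{equation}
This covers the i.i.d.\ $1$-subgaussian noise of \citet{jedor2021}. As usual, it
implies $\E[\eta_t\mid\F_{t-1}]=0$ and $\E\eta_t^2\le1$: use
$1+x\le e^x$ and $1+x^2/2\le\cosh x$ at $x=\lambda\eta_t$, and let
$\lambda\to0$.

\paragraph{The \Greedy{} algorithm}
Let $N_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds. Let
$\widehat\mu_k(t)$ be the average of the corresponding rewards, with
$\widehat\mu_k(t)=+\infty$ if there are none. In round $t$, \Greedy{} pulls an
arm that maximizes $\widehat\mu_k(t-1)$, breaking ties arbitrarily.

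\section{Generic bound on \Greedy{}}\label{sec:generic}

Our main statement is the following. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For all $K,T\ge1$ and $\varepsilon>0$, the regret of \Greedy{} satisfies
\[
R_T\le T\exp\Big(-N_\varepsilon\frac{\varepsilon^2}{2}\Big)+2\varepsilon T
+\sqrt{KT}+\sum_{k=1}^K\Delta_k .
\]
In particular \eqref{eq:original} holds, since
$\sqrt{KT}\le\varepsilon T+K/(4\varepsilon)$.
\end{theorem}

\begin{remark}
The first term pays for the event that all empirical means fall below
$\mu^\star-2\varepsilon$. Until that happens, the last pulls of the arms cost
$\sqrt{KT}+\sum_k\Delta_k$, and all other pulls together cost $2\varepsilon T$.
\end{remark}

For the rest of the main text we assume the usual independence, which also holds
in the model of \citet{jedor2021}.

\begin{assumption}\label{ass:iid}
The $n$-th pull of arm $k$ returns $\mu_k+\xi_{k,n}$. The variables $\xi_{k,n}$
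are $1$-subgaussian, independent of each other and of the agent's randomness,
and their law does not depend on $n$.
\end{assumption}

We can then replace the fixed threshold by a random one. The next two results
are proved in Appendices~\ref{app:sharp} and~\ref{app:subset}.

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{ass:iid}, if $K\le T$, $\varepsilon\ge0$ and
$N_\varepsilon\ge2$, the regret of \Greedy{} satisfies
\[
R_T\le T\,\frac{\sqrt{2\log N_\varepsilon}}{N_\varepsilon-1}+\varepsilon T
+K\sqrt{2\log(T/K)}+\sum_{k=1}^K\Delta_k .
\]
\end{theorem}

In the next three sections, \Greedy{} runs on $K$ arms chosen in advance,
possibly at random, from a larger set whose means lie in
$[0,\bar\mu]\subset[0,1]$. The regret is then
$\bar R_T=T\bar\mu-\E\sum_{t=1}^T\mu_{A_t}$, and we take $T\ge2$. One corollary
serves all three models.

\begin{corollary}\label{cor:subset}
Let $\varepsilon\ge0$, $p\in(0,1]$ and $K=\lceil\sqrt{T/p}\,\rceil$. Let $N$ be
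the number of chosen arms with mean at least $\bar\mu-\varepsilon$. Under
Assumption~\ref{ass:iid}, if $\E[1/(N+1)]\le1/(pK)$, then
\[
\bar R_T\le\varepsilon T+10\sqrt{\frac{T\log T}{p}} .
\]
\end{corollary}

\section{Continuous-armed bandits}

Here the arms are the points of $[0,1]$, their means are given by a function
$f:[0,1]\to[0,1]$ with a maximizer $x^\star$, and $\bar\mu=f(x^\star)$.

\begin{assumption}\label{ass:continuous}
For some $L,\alpha>0$, we have $f(x^\star)-f(x)\le L|x-x^\star|^\alpha$ on
$[0,1]$.
\end{assumption}

We run \Greedy{} on the grid $\{1/K,2/K,\dots,1\}$. See
Appendix~\ref{app:continuous} for the proof of the next result.

\begin{theorem}\label{thm:continuous}
Under Assumptions~\ref{ass:iid} and~\ref{ass:continuous}, if $L^2T\ge\log T$ and
$K=\big\lceil\sqrt{T}\,(L^2T/\log T)^{1/(4\alpha+2)}\big\rceil$, then
\[
\bar R_T\le11\,L^{1/(2\alpha+1)}\,T^{(\alpha+1)/(2\alpha+1)}
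(\log T)^{\alpha/(2\alpha+1)} .
\]
\end{theorem}

The exponent $(\alpha+1)/(2\alpha+1)$ is the minimax one
\citep{kleinberg2005,hadiji2019}. The exponent in \citet{jedor2021} is
$(3\alpha+1)/(4\alpha+1)$. For $\alpha=1$, it thus drops from $4/5$ to $2/3$.

\section{Infinite-armed bandits}

Here the agent draws $K$ arms independently from a reservoir, and a drawn arm
has a random mean $\mu\in[0,\bar\mu]$.

\begin{assumption}\label{ass:infinite}
For some $c_1,\beta>0$, we have
$\PP(\mu>\bar\mu-\varepsilon)\ge c_1\varepsilon^\beta$ for all
$\varepsilon\in(0,1]$.
\end{assumption}

The following bound is proved in Appendix~\ref{app:infinite}.

\begin{theorem}\label{thm:infinite}
Under Assumptions~\ref{ass:iid} and~\ref{ass:infinite}, if $c_1T\ge\log T$ and
$K=\big\lceil\sqrt{T/c_1}\,(c_1T/\log T)^{\beta/(2\beta+4)}\big\rceil$, then
\[
\bar R_T\le11\,c_1^{-1/(\beta+2)}\,T^{(\beta+1)/(\beta+2)}(\log T)^{1/(\beta+2)} .
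\]
\end{theorem}

This lowers the exponent $(\beta+3)/(\beta+4)$ of \citet{jedor2021}, but does
not reach the exponent $\beta/(\beta+1)$ of the lower bound of \citet{wang2009}.
For $\beta=1$, \citet{bayati2020} obtain the exponent $3/4$ for subgaussian
rewards, and $2/3$ under a further condition on the reward laws.
Theorem~\ref{thm:infinite} gives $2/3$ without that condition.

\section{Many-armed bandits}

Here there are $n$ arms, of which $m$ have the best mean $\bar\mu$. The agent
samples $K$ arms uniformly without replacement.

\begin{assumption}\label{ass:many}
For some $\gamma\in[0,1]$, we have $n/m\le T^\gamma$.
\end{assumption}

Appendix~\ref{app:many} contains the proof of our last bound.

\begin{theorem}\label{thm:many}
Under Assumptions~\ref{ass:iid} and~\ref{ass:many}, if
$K=\lceil T^{(1+\gamma)/2}\rceil\le n$, then
\[
\bar R_T\le10\,T^{(1+\gamma)/2}\sqrt{\log T}.
\]
\end{theorem}

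The exponent $(1+\gamma)/2$ is again the minimax one \citep{zhu2020}. It
replaces $\max\{\gamma+1/2,(3+\gamma)/4\}$ in \citet{jedor2021}.

\section{Conclusion}

The index that \Greedy{} maximizes is an average of rewards it has already
collected. A lower bound on the leading index is therefore a lower bound on its
earnings, up to one pull per arm. This gives a short proof of the generic bound
of \citet{jedor2021}, as well as near-minimax rates in two of their three
models.

\paragraph{Interesting direction}
Our choices of $K$ depend on the parameters of the model, and we have not
studied adaptation to them. We also do not know whether the logarithmic factors
in Theorems~\ref{thm:continuous} and~\ref{thm:many} are necessary for \Greedy{}
under general subgaussian noise.

\appendix

\section{Proofs of Section~\ref{sec:generic}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

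Let $\tau$ be the first $t\in[T]$ with
$\max_k\widehat\mu_k(t)<\mu^\star-2\varepsilon$, and let $\tau=T$ if there is
none. Note that $\{t\le\tau\}\in\F_{t-1}$.

\paragraph{Last pulls}
For each arm pulled during $[\tau]$, put the round of its last pull in $[\tau]$
into a set $\Last$. Just before that pull, the arm was the empirical leader and
time $\tau$ had not been reached. Hence its earlier rewards, if any, average at
least $\mu^\star-2\varepsilon$. Summing over the arms gives
$\sum_{t\in[\tau]\setminus\Last}(\mu^\star-X_t)\le2\varepsilon T$. Adding the at
most $K$ rounds of $\Last$ and applying Cauchy--Schwarz,
\begin{equation}\label{eq:path}
\sum_{t=1}^{\tau}(\mu^\star-X_t)
\le2\varepsilon T+\sum_{t\in\Last}(\Delta_{A_t}-\eta_t)
\le2\varepsilon T+\sum_{k=1}^K\Delta_k+\Big(K\sum_{t=1}^T\eta_t^2\Big)^{1/2}.
\end{equation}

\paragraph{Bound on the probability of stopping early}
Let
\[
Z=\sum_{t=1}^T\mathbf{1}\{t\le\tau,\ \Delta_{A_t}\le\varepsilon\}
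\Big(-\varepsilon\eta_t-\frac{\varepsilon^2}{2}\Big).
\]
The $t$-th indicator is $\F_{t-1}$-measurable, so \eqref{eq:noise} and the tower
rule give $\E e^Z\le1$. If $\tau<T$, every $\varepsilon$-optimal arm $k$ has
been pulled by time $\tau$, and its average noise $\widehat\mu_k(\tau)-\mu_k$ is
below $-\varepsilon$. Its pulls then contribute at least
$N_k(\tau)\,\varepsilon^2/2\ge\varepsilon^2/2$ to $Z$. By Markov's inequality,
\begin{equation}\label{eq:stop}
\PP(\tau<T)\le\PP\big(Z\ge N_\varepsilon\varepsilon^2/2\big)
\le\exp\big(-N_\varepsilon\varepsilon^2/2\big).
\end{equation}

\paragraph{Putting things together}
We have $\E[\eta_t\mathbf{1}\{t\le\tau\}]=0$ for each $t$, and all gaps are at
most $1$. Therefore
\[
R_T\le\E\sum_{t=1}^{\tau}(\mu^\star-X_t)+T\,\PP(\tau<T).
\]
Insert \eqref{eq:path} and \eqref{eq:stop}. Since $\E\eta_t^2\le1$, the square
root in \eqref{eq:path} has expectation at most $\sqrt{KT}$ by Jensen's
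inequality. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $G$ be the set of $\varepsilon$-optimal arms. Define
\[
M_k=\min_{n\in[T]}\frac1n\sum_{i=1}^n\xi_{k,i},\qquad M=\max_{k\in G}M_k ,
\]
and let $W$ be the smallest $k\in G$ with $M_k=M$.

\paragraph{Last pulls}
Up to time $T$, the empirical mean of arm $W$ is at least
$\mu^\star-\varepsilon+M$, and so is that of the leader. Let $\Last$ be the set
of rounds of the last pulls of the arms in $[T]$. Since $K\le T$, it has exactly
$K$ elements. As before, the rewards of each arm before its last pull, if any,
average at least $\mu^\star-\varepsilon+M$. Thus
\[
\sum_{t=1}^T(\mu^\star-X_t)\le(T-K)(\varepsilon-M)+\sum_{k=1}^K\Delta_k
-\sum_{t\in\Last}\eta_t .
\]
Take expectations and apply Lemma~\ref{lem:select} to $-\eta_1,\dots,-\eta_T$:
\begin{equation}\label{eq:random}
R_T\le(T-K)(\varepsilon-\E M)+\sum_{k=1}^K\Delta_k+K\sqrt{2\log(T/K)} .
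\end{equation}

\paragraph{Bound on $\E M$}
We adapt the argument of \citet{garsia1965}. Fix $k\in G$, let
$C=\max_{j\in G\setminus\{k\}}M_j$, and set
\[
I=\min_{0\le n\le T}\sum_{i=1}^n(\xi_{k,i}-C),\qquad
I'=\min_{0\le n\le T}\sum_{i=1}^n(\xi_{k,i+1}-C).
\]
These variables are integrable. They have the same law, because $C$ is
independent of the i.i.d.\ sequence $(\xi_{k,i})_{i\ge1}$.

If $W=k$, then $M_k\ge C$, so $I=0\ge I'$. If $W\ne k$, then $M_k\le C=M$, so
the minimum defining $I$ is attained at some $n\ge1$. Splitting off the first
term gives $I\ge\xi_{k,1}-M+I'$. In both cases
\[
(\xi_{k,1}-M)\mathbf{1}\{W\ne k\}\le I-I' ,
\]
so the left side has nonpositive expectation. Summing over $k\in G$,
\[
\E\Big[\sum_{k\in G}\xi_{k,1}-\xi_{W,1}-(N_\varepsilon-1)M\Big]\le0 .
\]
The $\xi_{k,1}$ are centered, and
$\E\,\xi_{W,1}\le\sqrt{2\log N_\varepsilon}$ by Lemma~\ref{lem:select} with
$j=1$. Hence $-\E M\le\sqrt{2\log N_\varepsilon}/(N_\varepsilon-1)$. Substitute
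this into \eqref{eq:random}, then bound $T-K$ by $T$. \qed

\subsection{Proof of Corollary~\ref{cor:subset}}\label{app:subset}

Let $b=\sqrt{2\log T}\ge1$. We claim that, conditionally on the chosen arms, the
regret with respect to $\bar\mu$ is at most
\[
\varepsilon T+\frac{3bT}{N+1}+2bK .
\]
If $N\le1$ or $K>T$, this quantity exceeds $T$ and the claim is trivial.
Otherwise, let $\mu^\star$ be the best chosen mean and put
$\varepsilon'=\varepsilon-(\bar\mu-\mu^\star)\ge0$, so that
$N_{\varepsilon'}=N$. Apply Theorem~\ref{thm:sharp} with $\varepsilon'$ and add
$T(\bar\mu-\mu^\star)$. The claim follows from $N\le K\le T$,
$1/(N-1)\le3/(N+1)$ and $\sum_k\Delta_k\le bK$.

Now average over the chosen arms. As $\sqrt{T/p}\le K\le2\sqrt{T/p}$, we get
$\bar R_T\le\varepsilon T+7b\sqrt{T/p}$, and $7\sqrt2<10$. \qed

\section{Proof of Theorem~\ref{thm:continuous}}\label{app:continuous}

Take $p=(\log T/(L^2T))^{1/(2\alpha+1)}\le1$ and $\varepsilon=Lp^\alpha$. Then
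$K=\lceil\sqrt{T/p}\,\rceil$ and $\sqrt{(T\log T)/p}=\varepsilon T$. Choose an
interval $[a,a+p]\subset[0,1]$ containing $x^\star$. At least
$\lfloor pK\rfloor$ grid points lie in $(a,a+p]$, and each has mean at least
$\bar\mu-\varepsilon$. So $N+1\ge pK$, and Corollary~\ref{cor:subset} gives
$\bar R_T\le11\varepsilon T$. \qed

\section{Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}

Take $\varepsilon=(\log T/(c_1T))^{1/(\beta+2)}\le1$ and
$p=c_1\varepsilon^\beta$. Again $K=\lceil\sqrt{T/p}\,\rceil$ and
$\sqrt{(T\log T)/p}=\varepsilon T$. The variable $N$ is binomial with parameters
$K$ and $q$, where $p\le q\le1$. Hence
\[
\E\frac1{N+1}=\int_0^1(1-q+qx)^K\,dx\le\frac1{q(K+1)}\le\frac1{pK},
\]
and Corollary~\ref{cor:subset} gives $\bar R_T\le11\varepsilon T$. \qed

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

Take $\varepsilon=0$ and $p=T^{-\gamma}$, so that $N$ is hypergeometric. By
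$\binom mj/(j+1)=\binom{m+1}{j+1}/(m+1)$ and Vandermonde's identity,
\[
\E\frac1{N+1}
=\frac{\sum_{j=0}^K\binom{m+1}{j+1}\binom{n-m}{K-j}}{(m+1)\binom nK}
\le\frac{\binom{n+1}{K+1}}{(m+1)\binom nK}
=\frac{n+1}{(m+1)(K+1)}\le\frac{n}{mK}\le\frac1{pK}.
\]
Corollary~\ref{cor:subset} now gives the bound. \qed

\section{Useful results}

The following lemma is used only in Appendix~\ref{app:sharp}. Its proof is the
standard one for the maximum of subgaussian variables
\citep[Section~2.5]{boucheron2013}.

\begin{lemma}\label{lem:select}
Let $Y_1,\dots,Y_n$ satisfy $\E e^{\lambda Y_i}\le e^{\lambda^2/2}$ for all
$\lambda\in\mathbb{R}$. Let $J$ be any random subset of $[n]$ with exactly
$j\ge1$ elements. Then $\E\sum_{i\in J}Y_i\le j\sqrt{2\log(n/j)}$.
\end{lemma}

\begin{proof}
For $\lambda>0$, two applications of Jensen's inequality give
\[
\exp\Big(\frac\lambda j\,\E\sum_{i\in J}Y_i\Big)
\le\E\Big[\frac1j\sum_{i\in J}e^{\lambda Y_i}\Big]
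\le\frac1j\sum_{i=1}^n\E e^{\lambda Y_i}\le\frac nj\,e^{\lambda^2/2}.
\]
Take logarithms, multiply by $j/\lambda$, and take the infimum over $\lambda>0$.
\end{proof}

\end{document}
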